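# The Critical Dimension for Principal and Independent Component Analysis of a Source Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Independent component analysis is commonly applied to the first $p$ sphered principal components. We ask how large $p$ must be when a nongaussian source has too little variance to produce a separated eigenvalue. Let the dimension be proportional to the sample size $N$, and let the source variance fall short of the spectral threshold by a small fraction $\epsilon$. If the skewness of the source exceeds an explicit constant, there is a sharp critical dimension, an explicit multiple of $N\epsilon^3$. Below it, no projection index finds the source. Above it, maximal skewness does, and no index is more accurate. If the skewness is below the constant, no sublinear number of components suffices. We also determine the critical dimension for arbitrary methods, which may use the order and variances of the components.**

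## 1 Introduction

This article determines how many principal components are needed before a weak source becomes visible to independent component analysis (ICA).

The PC-IC algorithm of Koch and Naito (2007) spheres the first $p$ principal component scores and then maximizes skewness or kurtosis over their projections. Its authors point out that a small $p$ may discard the structure of interest, while a large $p$ admits noise. Their theory measures the noise under a gaussian null hypothesis. We ask at which $p$ the retained structure first overcomes it.

A strong source produces a separated eigenvalue, and the first component is already correlated with it. Below the spectral threshold (Baik, Ben Arous, & Péché, 2005; Paul, 2007), no eigenvalue separates. The source is then spread thinly over many leading components, and the ICA step might be able to put it together again.

We show that it can, and we find the critical dimension together with its constant. The lower bounds hold for all methods, whatever their computational cost. The answer depends on the source distribution only through its skewness. In particular, a symmetric source cannot be found from a sublinear number of components, however large its kurtosis. To our knowledge, no sharp threshold was previously known for data truncated to their leading components. The closest results concern the complete data or a gaussian tensor model, and section 4 discusses them.

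For observations $X_1,\dots,X_N\in\mathbb R^d$, let $Z(p)_i\in\mathbb R^p$ be the sphered scores on the first $p$ sample principal components. We use divisor $N$ and give each component a random sign. The sample skewness of Malkovich and Afifi (1973) is

$$\hat\beta_3(p)=\max_{\alpha\in S^{p-1}}\frac1N\sum_{i=1}^N\{\alpha^TZ(p)_i\}^3 .$$

Section 2 describes the model and two classes of methods. Section 3 contains the results, section 4 compares them with earlier work, and section 5 concludes. Proofs are in appendix A and numerical values in appendix B.

## 2 PC-IC Algorithm for a Weak Source

**2.1 The Model.** We use the latent variable model in equation 5.1 of Koch and Naito (2007), with one nongaussian source:

$$X_i=\mu+\sqrt\theta\,V_i\,a+G_i,\qquad i=1,\dots,N. \tag{2.1}$$

Here $a$ is an unknown unit vector, $G_i\sim N_d(0,I_d)$, and all variables are independent. The $V_i$ have a fixed law with mean 0, variance 1, skewness $\kappa=E[V_1^3]$, and $E[\exp(cV_1^2)]<\infty$ for some $c>0$. Changing the signs of $V_i$ and $a$ if necessary, we take $\kappa\ge0$.

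As $N\to\infty$, let

$$d/N\to\gamma\in(0,\infty),\qquad \theta=(1-\epsilon)\sqrt{d/N},\qquad \epsilon=\epsilon_N\ge0 .$$

The spectral threshold is $\epsilon=0$. Put

$$\omega=\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad K=\kappa\sqrt{\omega/2}.$$

**2.2 The Target Direction.** Let $V_c$ be the centered vector $(V_i-\bar V)_{i\le N}$, and let $v=V_c/|V_c|$. Let $U_p$ be the matrix with rows $Z(p)_i^T/\sqrt N$; its columns are orthonormal. Define

$$x=U_p^Tv,\qquad \rho_p=|x|^2,\qquad e(\alpha)=(\alpha^Tx)^2/\rho_p .$$

The squared sample correlation between the source and the projection $\alpha^TZ(p)_i$ is $\rho_p\,e(\alpha)$. Thus $\rho_p$ is what an oracle obtains from $p$ components, and the *efficiency* $e(\alpha)$ is the fraction of it attained by the unit vector $\alpha$.

**2.3 Rules.** A *rule* is a possibly randomized unit vector $\hat\alpha$ computed from $U_p$ and all sample eigenvalues. It may depend on $\theta$ and on the source distribution. The loadings would add nothing if $a$ were uniformly distributed, since they would then be independent of the source, scores, and eigenvalues.

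A rule is *invariant* if rotating the vectors $Z(p)_i$ rotates $\hat\alpha$ accordingly, in distribution and up to sign. Examples are the maximizer of any projection index, and FastICA with any nonlinearity and a uniformly random start.

When $p$ exceeds the order $\sqrt N$, single observations distort $\hat\beta_3(p)$, so we clip. Let $g_L(y)=y_L^3-3y_L$, where $y_L=\max\{-L,\min(y,L)\}$, and set

$$\tilde\beta_3(p)=\max_{\alpha\in S^{p-1}}\frac1N\sum_{i=1}^Ng_L\{\alpha^TZ(p)_i\},\qquad L\to\infty,\quad L=o(\sqrt{N/p}).$$

We write IC1 for a maximizer. Without clipping, $\tilde\beta_3$ equals $\hat\beta_3$, because the scores are centered.

## 3 The Critical Dimension

**3.1 Methodology.** Put $r=\{3\pi p/(2\omega^2N)\}^{1/3}$. We consider dimensions $p=p_N$ such that

$$p/\log N\to\infty,\qquad p/N\to0,\qquad \epsilon/r\to t\in[0,\infty). \tag{3.1}$$

Let

$$m_t(y)=\int_0^y\frac{u^2}{u^2+t^2}\,du,\qquad m_t=m_t(1)=1-t\arctan(1/t),\qquad m_0=1 .$$

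The idea behind the results is as follows. Lemma 1 shows that $\rho_p\sim(2\omega/\pi)m_tr$. The oracle projection therefore inherits skewness $\kappa\rho_p^{3/2}$ from the source. Sampling noise creates skewness of order $\sqrt{6p/N}$. The two have the same order, and their ratio tends to

$$\tau=\frac{2K}{\pi}\,m_t^{3/2}. \tag{3.2}$$

A cumulant of order $k\ge4$ contributes only $O(\rho_p^{k/2})$, which is negligible against the noise. The problem thus resembles that of finding a rank-one signal of strength $\tau$ in a gaussian tensor of order three.

**3.2 The Thresholds.** The following quantities are known from that tensor problem (Jagannath, Lopatto, & Miolane, 2020). Define

$$\tau_c^2=\inf_{0<q<1}\frac{-q-\log(1-q)}{q^3},\qquad \tau_c\approx1.2066 .$$

For $\tau\ge\tau_c$, let

$$q(\tau)=\tfrac12\Big\{1+\sqrt{1-4/(3\tau^2)}\Big\},\qquad G(\tau)=\tau q(\tau)^{3/2}+\sqrt{3\{1-q(\tau)\}} .$$

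For $0\le\tau<\tau_c$, let $q(\tau)=0$ and $G(\tau)=G(\tau_c)\approx1.657$. At $\tau_c$, the function $q$ jumps to about $0.645$.

With $\ell(y)=y-\log(1+y)$, our two thresholds are

$$K_{\rm inv}(t)=\frac{\pi\tau_c}{2\,m_t^{3/2}},\qquad 
K_{\rm all}(t)=\inf_{s>0}\ \frac{\pi s^{3/2}}{3\int_0^1u^2\,\ell\{s/(u^2+t^2)\}\,du}.$$

Both are continuous, strictly increasing, and unbounded, and

$$K_{\rm inv}(0)=\pi\tau_c/2\approx1.895,\qquad K_{\rm all}(0)=1 . \tag{3.3}$$

The condition $K>K_{\rm inv}(t)$ is the same as $\tau>\tau_c$.

**3.3 Theoretical Results.** The first result describes the PC-IC algorithm and shows that skewness is the best possible index.

**Theorem 1.** *Assume equations 2.1 and 3.1.*

1. *$\sqrt{N/(6p)}\;\tilde\beta_3(p)\to G(\tau)$ in probability.*
2. *If $K\ne K_{\rm inv}(t)$, then $e(\mathrm{IC1})\to q(\tau)$ in probability, and every invariant rule satisfies $e(\hat\alpha)\le q(\tau)+o_P(1)$.*

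*If $p=o(\sqrt N)$, these conclusions also hold for the unclipped statistic $\hat\beta_3(p)$ and its maximizer.*

An invariant rule ignores the fact that earlier components carry more of the source than later ones. The second result determines what this information is worth.

**Theorem 2.** *Assume equations 2.1 and 3.1. If $K<K_{\rm all}(t)$, then $e(\hat\alpha)\to0$ in probability for every rule. If $K>K_{\rm all}(t)$, there are a rule and a constant $c>0$ such that $P\{e(\hat\alpha)\ge c\}\to1$.*

Consequently, if $K<1$, every rule has vanishing efficiency throughout the range of equation 3.1. The same holds for invariant rules if $K<\pi\tau_c/2$. Above these constants there is a critical dimension.

**Corollary 1.** *Let $\epsilon\to0$ and $N\epsilon^3/\log N\to\infty$. Let $\bullet$ stand for either class of rules, inv or all, and suppose that $K>K_\bullet(0)$. Define $t_\bullet$ by $K_\bullet(t_\bullet)=K$, and put*

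$$p_\bullet=\frac{2\omega^2}{3\pi t_\bullet^3}\,N\epsilon^3 .$$

*Let $p=o(N)$ and $p/p_\bullet\to\xi\in[0,\infty]$.*

1. *If $\xi<1$, every rule in the class has squared correlation $o_P(\epsilon)$ with the source.*
2. *If $\xi>1$, some rule in the class has squared correlation at least $c(p/N)^{1/3}\ge c'\epsilon$ with probability tending to one, where $c,c'>0$. In the invariant class, IC1 is such a rule.*

**3.4 Practical Calculations.** Take $d=N$ and two gaussian clusters, the smaller having proportion $f$. Then $K=(1-2f)/\{2\sqrt{f(1-f)}\}$. A sublinear number of components suffices for PC-IC when $f$ is below about $0.058$, and for the best rule when $f$ is below about $0.146$. For $f=0.01$ we obtain $p_{\rm inv}\approx0.87N\epsilon^3$.

Theorem 1 also shows how the critical dimension appears in the data. On the scale $N\epsilon^3$, the limiting plot of $\sqrt{N/(6p)}\,\tilde\beta_3(p)$ against $p$ is flat at $1.657$ up to $p_{\rm inv}$, where it has a corner and begins to rise.

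The relevant changes in $\sqrt{N/6}\,\tilde\beta_3(p)$ are of order $\sqrt p$. The bias adjustment of Koch and Naito grows like $p^{3/2}$, so it is too large to reveal this corner.

## 4 Other Approaches

Chang (1983) showed that the leading components need not carry the structure of a normal mixture. Eigenvalue criteria, such as those analyzed by Bai, Choi, and Fujikoshi (2018), aim at the number of spikes. That number is one in our model, whereas the number of components needed diverges.

Bloemendal, Knowles, Yau, and Yin (2016) showed that sample eigenvectors near the spectral edge are biased toward a subcritical spike. Lemma 1 is a cumulative form of their observation, proved here for our model and range of $p$. That bias describes what an oracle could extract. Theorems 1 and 2 describe what can be extracted from the data.

For the complete data, Miolane (2017) proved a formula for the mutual information, which shows that some sources can be recovered below the spectral threshold. Lesieur, Krzakala, and Zdeborová (2017) derived a third-moment criterion for a discontinuous transition in such models, and $K>1$ is the corresponding condition here. These results have resolution of order $N$ and do not involve truncation. Our thresholds are decided by log likelihoods of order $p=o(N)$.

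Skewness-based projection pursuit in fixed dimension is analyzed by Radojičić, Nordhausen, and Virta (2021). Grozavescu and Girolami (2026) study how restricting the search to a subspace affects kurtosis-based pursuit.

We use two published results on gaussian tensors, due to Jagannath et al. (2020) and to Chen, Mourrat, and Xia (2022). The main work lies in showing that these tensors govern the sample scores, which are dependent and were selected using the source itself. The comparison must be strong enough to cover every rule.

## 5 Conclusion

A sufficiently skewed source at relative distance $\epsilon$ below the spectral threshold requires an explicit multiple of $N\epsilon^3$ principal components. With a sublinear number of components, skewness is the optimal projection index. Treating all sphered directions alike raises the smallest usable skewness by the factor $\pi\tau_c/2\approx1.895$.

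The results concern one source in white gaussian noise, with $\epsilon\to0$, and they leave the efficiency at $K=K_\bullet(t)$ undetermined. The positive part of theorem 1 concerns the global maximizer. We do not claim that FastICA reaches it.

## Appendix A: Proof of Theoretical Results

Equation 3.1 is assumed throughout, and the constants $c,C>0$ may change from line to line. An event is *overwhelming* if its probability is at least $1-e^{-cp}$ for some $c>0$ and all large $N$. We use the standard fact that, for independent isotropic subgaussian vectors of dimension at most $p+1$, the sample mean and covariance are overwhelmingly within $C\sqrt{p/N}$ of their population values (Vershynin, 2018).

Put $n=N-1$, and identify the centered vectors in $\mathbb R^N$ with $\mathbb R^n$. The centered data matrix is $\mathbf X=\sqrt\theta|V_c|va^T+\mathbf G$, where $\mathbf G$ is an $n\times d$ standard gaussian matrix. Write $\mathbf X\mathbf X^T/n=U\Lambda U^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a uniformly random basis of any null space. The first $p$ columns of $U$ form $U_p$.

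### A.1 The Part of the Source Retained by PCA

**Lemma 1.** *Fix $y\in(0,1]$ and let $j=\lfloor y^3p\rfloor$. In probability,*

$$\frac1r\sum_{i\le j}x_i^2\to\frac{2\omega}\pi m_t(y),\qquad \frac{\lambda_1-\lambda_j}{r^2}\to\sqrt\gamma\,y^2,\qquad \lambda_1\to(1+\sqrt\gamma)^2 .$$

**Proof of Lemma 1.** In this proof $\gamma$ stands for $(d-1)/n$, which changes $\epsilon$ by $O(1/N)=o(r)$. Write $\mathbf Xa=\sqrt{nD}\,v'$ with $|v'|=1$. Then

$$\mathbf X\mathbf X^T/n=Dv'v'^T+M,$$

where $nM$ is a white Wishart matrix with $d-1$ degrees of freedom, independent of $(V,\mathbf Xa)$. Also $D=(1+\sqrt\gamma)(1-\omega\epsilon)+O_P(N^{-1/2})$ and $(v^Tv')^2=\omega+o_P(1)$.

Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and put $z=(1+\sqrt\gamma)^2+\sqrt\gamma r^2\zeta$ and $\eta=\operatorname{Im}z$. Let $s_n=n^{-1}\operatorname{tr}(M-z)^{-1}$. The polynomial $Q(s)=zs^2+(z+1-\gamma)s+1$ has roots

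$$s_\pm=-\frac{1\mp\omega r\sqrt\zeta}{1+\sqrt\gamma}+O(r^2).$$

We bound $\Delta=|s_n-s_+|$ by the loop equation method (compare Bourgade, Mody, & Pain, 2022). The nonzero eigenvalues $l_j$ of $M$ have density proportional to

$$\prod_jl_j^{(|d-1-n|-1)/2}e^{-nl_j/2}\prod_{i<j}|l_i-l_j|.$$

Integration by parts against the vector field $F\,l_j/(l_j-z)$ gives

$$n^2E[F\,Q(s_n)]=E\Big[2\sum_j\frac{l_j}{l_j-z}\,\partial_jF-F\sum_j\frac{l_j}{(l_j-z)^2}\Big].$$

Take $F=\overline{Q(s_n)}$. We have $|Q'(s_n)|\le C(r+\Delta)$ and

$$\sum_j\frac{l_j}{|l_j-z|^2}=\frac{n\operatorname{Im}(zs_n)}\eta\le \frac{Cn(r+\Delta)}\eta .$$

It follows that

$$E|Q(s_n)|^2\le\frac{C\,E(r+\Delta)^2}{(n\eta)^2}+\frac{C\,E[|Q(s_n)|(r+\Delta)]}{n\eta},$$

and hence $E|Q(s_n)|^2\le C(n\eta)^{-2}E(r+\Delta)^2$.

Since $\operatorname{Im}s_n>0$ and $\operatorname{Im}s_-\le-cr$, we also have $|Q(s_n)|\ge cr\Delta$. As $n\eta r\asymp p\to\infty$, we obtain $E\Delta^2\le C(n\eta)^{-2}=o(r^2)$.

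Let $s'=v'^T(M-z)^{-1}v'$. Rotation invariance of $M$ gives

$$E|s'-s_n|^2\le \frac{C\,E\operatorname{Im}s_n}{n\eta}=o(r^2).$$

Therefore $1+Ds'=\omega r(t+\sqrt\zeta)+o_P(r)$. By the rank-one resolvent formula,

$$\sqrt\gamma\,r\,v'^T(\mathbf X\mathbf X^T/n-z)^{-1}v'=\frac{\sqrt\gamma\,r\,s'}{1+Ds'}\to-\frac1{t+\sqrt\zeta}.$$

In addition, $\sqrt\gamma\,r^{-1}\operatorname{Im}s_n\to\omega^2\operatorname{Im}\sqrt\zeta$.

Express the eigenvalues in the coordinate $\zeta$. Stieltjes inversion now gives two vague limits in probability, both without atoms and supported on $(-\infty,0]$:

- The spectral measure of $v'$, divided by $r$, has a limit with mass $(2/\pi)m_t(y)$ on $[-y^2,0]$.
- The eigenvalue counting measure, divided by $nr^3$, has a limit with mass $2\omega^2y^3/(3\pi)$ on $[-y^2,0]$. This corresponds to $(y^3+o(1))p$ eigenvalues. Interlacing transfers the statement from $M$ to $\mathbf X\mathbf X^T/n$.

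No eigenvalue lies further to the right. The largest eigenvalue of $M$ is $(1+\sqrt\gamma)^2+O_P(n^{-2/3})$ (Johnstone, 2001), and $n^{-2/3}=o(r^2)$. For fixed real $\zeta>0$ and $0<\delta<\zeta/2$, this implies, with probability tending to one,

$$|s'(\zeta)-s'(\zeta+i\delta)|\le2\operatorname{Im}s'(\zeta+i\delta).$$

The expansion of $1+Ds'$ thus extends to real $\zeta>0$, where it is positive. Since $1+Ds'$ increases to the right of the spectrum of $M$, we get $\lambda_1\le(1+\sqrt\gamma)^2+o_P(r^2)$.

Finally, let $v''$ be the part of $v$ orthogonal to $v'$. Given $(V,\mathbf Xa)$, the law of $U$ is invariant under rotations fixing $v'$. Hence $E|U_p^Tv''|^2\le p/(n-1)=o(r)$, and passing from $v'$ to $v$ multiplies the limiting spectral mass by $\omega$. ∎

### A.2 Comparison with Independent Observations

We treat two cases together.

- In case *inv*, put $J=1$ and replace $U_p$ by $U_pO$, where $O$ is an independent uniform orthogonal matrix. This leaves the law of the efficiency of an invariant rule unchanged.
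- In case *all*, let $J=J_N\to\infty$ slowly.

Divide the indices into blocks $B_k=\{j:p(k-1)^3/J^3<j\le pk^3/J^3\}$ for $k\le J$. Define positive numbers $b_k^0$ and boxes $\mathcal B(\delta)$ by

$$(b_k^0)^2=\frac{2\omega r}\pi\Big\{m_t\Big(\frac kJ\Big)-m_t\Big(\frac{k-1}J\Big)\Big\},\qquad \mathcal B(\delta)=\Big\{b:\max_k|b_k/b_k^0-1|\le\delta\Big\}.$$

Let $b(x)$ be the vector of block norms of $x$. By lemma 1 and a diagonal argument, we can let $\delta_N\to0$, and $J\to\infty$ in case *all*, so slowly that

$$J\log N=o(p),\qquad \sqrt{p/N}=o\big(\delta_N\min_kb_k^0\big),$$

and such that, with probability tending to one,

$$b(x)\in\mathcal B(\delta_N),\qquad \lambda_1\le C,\qquad \max_k\max_{i,j\in B_k}|\lambda_i-\lambda_j|\le Cr^2/J . \tag{A.1}$$

For $b\in\mathcal B(2\delta_N)$, define a model $P_b$ as follows. Let $\nu_b$ be the law on $S^{p-1}$ whose blocks are independent and uniform on spheres of radii $b_k/|b|$. Draw $\alpha_0\sim\nu_b$ independently of $V$, put $\rho=|b|^2$ and $w=\sqrt\rho\,\alpha_0$, and set

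$$Y_i=V_iw+(I_p-ww^T)^{1/2}\Gamma_i,$$

with independent $\Gamma_i\sim N_p(0,I_p)$. Given $\alpha_0$, the $Y_i$ are independent, isotropic, and uniformly subgaussian. Uniformly in $b$,

$$N\rho^3\asymp p,\qquad \kappa\rho^{3/2}\sqrt{N/(6p)}\to\tau . \tag{A.2}$$

Let $S_Y$ be the sample covariance of the $Y_i$, and put $\tilde Z_i=S_Y^{-1/2}(Y_i-\bar Y)$. Let $\tilde U$ have rows $\tilde Z_i^T/\sqrt N$, and put $\tilde x=\tilde U^Tv$.

The vector $Y_i$ is obtained from $(V_i,\Gamma_i)$ by a matrix with orthonormal rows that is Lipschitz in $w$ for $|w|\le1/2$. Suppose the sample covariance of the $(V_i,\Gamma_i)$ is within $C\sqrt{p/N}$ of the identity, which is an overwhelming event. Then, for $|w|\le1/2$,

$$w\mapsto\tilde x\ \text{ is }C\text{-Lipschitz},\qquad |\tilde x-w|\le C\sqrt{p/N}. \tag{A.3}$$

In particular, under $P_b$ the vector $\tilde x/|\tilde x|$ is overwhelmingly within $o(1)$ of $\alpha_0$.

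**Lemma 2.** *Uniformly over measurable functions $0\le F\le1$,*

$$E[F(V,U_p,\Lambda)]\le o(1)+e^{o(p)}\sup_{b\in\mathcal B(2\delta_N)}\ \sup_{\Lambda'}\ E_b[F(V,\tilde U,\Lambda')],$$

*where $\Lambda'$ ranges over nonrandom spectra.*

**Proof of Lemma 2.** At a cost of $o(1)$, restrict to equation A.1 and to $\big||V_c|/\sqrt N-1\big|\le\sqrt{p/N}$.

Given $(V,\Lambda,x)$, the frame $U_p$ is uniform subject to $U_p^Tv=x$. The same is true of $\tilde U$ given $(V,\tilde x)$. It therefore suffices to compare the laws of $x$ and $\tilde x$ and to account for $\Lambda$. The reference measure is Lebesgue measure for the block norms times uniform probability for the block directions.

*1. Upper bound for the density of $x$.* The law of $\mathbf X\mathbf X^T$ does not depend on $a$, so we may average over uniform $a$. When $\theta=0$, the matrix $U$ is uniform and independent of $\Lambda$. The gaussian likelihood ratio then shows that, given $(V,\Lambda)$, the vector $\bar x=U^Tv$ has density proportional to $\exp f(\bar x^T\Lambda\bar x)$ on $S^{n-1}$, where

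$$e^{f(y)}=E_a\exp\big(\sqrt{\theta ny}\,|V_c|\,a_1\big)=\sum_{k\ge0}\frac{(\theta n|V_c|^2y)^k}{4^k\,k!\,(d/2)_k}.$$

Comparing consecutive coefficients gives $0\le f'\le\theta n|V_c|^2/(2d)\le CN$.

Write $\bar x=(b_1\xi_1,\dots,b_J\xi_J,\sqrt{1-|b|^2}\,\xi_0)$ with unit vectors $\xi_k$. Given $\xi_0$, the density is proportional to

$$\prod_kb_k^{|B_k|-1}\,(1-|b|^2)^{(n-p-2)/2}\,\exp f(\bar x^T\Lambda\bar x).$$

On $\mathcal B(2\delta_N)$, each partial derivative of its logarithm with respect to $b_k$ is at most $N^2$ in absolute value. In case *all*, changing $\xi_1,\dots,\xi_J$ changes the logarithm by at most $CN|b|^2r^2/J=o(p)$.

The density integrates to at most one over any cube of side $N^{-3}$ in $b$, together with all directions. Hence it is at most $e^{o(p)}N^{3J}=e^{o(p)}$ on $\mathcal B(\delta_N)$.

In case *inv*, condition on $\xi_1$ as well. The density of $b_1$ is then at most $CN^3$ on $\mathcal B(\delta_N)$, and $O$ makes the direction uniform and independent of $b_1$.

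*2. Lower bound for the density of $\tilde x$.* Choose $b$ uniformly from $\mathcal B(2\delta_N)$, whose volume is less than one. By symmetry, the block directions of $\tilde x$ are independent, uniform, and independent of $b(\tilde x)$.

Given $V$, equation A.3 holds with probability at least $1/2$. Fix such $\Gamma_i$ and the block directions of $\alpha_0$, and consider the map $\Psi(b)=b(\tilde x)$. It is $C$-Lipschitz and moves points by at most $C\sqrt{p/N}$.

For $b'\in\mathcal B(\delta_N)$, the map $b\mapsto b'+b-\Psi(b)$ sends the ball of that radius about $b'$ into itself. This ball lies in $\mathcal B(2\delta_N)$, so Brouwer's theorem puts $b'$ in the image of $\Psi$. Consequently,

$$\operatorname{vol}\Psi^{-1}(A)\ge C^{-J}\operatorname{vol}A\qquad\text{for Borel }A\subset\mathcal B(\delta_N).$$

On $\mathcal B(\delta_N)$, the law of $\tilde x$ given $V$ thus dominates $C^{-J}/2=e^{-o(p)}$ times the reference measure.

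*3. The eigenvalues.* Given $V$, the spectrum has the law obtained from a standard gaussian matrix with one entry shifted by $\sqrt\theta|V_c|\in[0,C\sqrt N]$. The supremum of these gaussian densities over all such shifts has integral at most $C\sqrt N$. So $P(d\Lambda\mid V)\le C\sqrt N\,\Pi(d\Lambda)$ for a probability measure $\Pi$ that does not depend on $V$.

Multiplying the three bounds proves the lemma. ∎

Thus a statement that holds overwhelmingly under $P_b$, uniformly in $b$ and $\Lambda'$, holds with probability tending to one for the principal component scores.

### A.3 Comparison with a Gaussian Tensor

Let $W(\alpha)=\sum W_{ijk}\alpha_i\alpha_j\alpha_k$, with independent standard normal coefficients, and put

$$\mathcal H_\tau(\alpha)=p\tau(\alpha^T\alpha_0)^3+\sqrt p\,W(\alpha).$$

A net argument shows that the maximum and the Lipschitz constant of $W$ on the sphere are $O(\sqrt p)$ in $L^2$. We use the following published results.

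**(R1)** (Jagannath et al., 2020.) For $\tau\ge0$, we have $p^{-1}E\max_\alpha\mathcal H_\tau(\alpha)\to G(\tau)$.

**(R2)** (Chen et al., 2022, for rank one and order three.) Let $\nu$ be a sequence of laws on $S^{p-1}$. Let $\alpha_0\sim\nu$ and $\Gamma\sim N_p(0,I_p)$ be independent of each other and of $W$, and put

$$F_p(\tau,h)=\frac1p\log\int\exp\Big\{\tau\mathcal H_\tau(\alpha)+\sqrt{hp}\,\alpha^T\Gamma+hp\,\alpha^T\alpha_0-\frac{p(\tau^2+h)}2\Big\}\,\nu(d\alpha).$$

Suppose that $EF_p(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$ on $[0,\infty)$, and that the supremum of $|F_p-EF_p|$ over each compact set tends to zero in $L^2$. Then

$$EF_p(\tau,0)\to\Phi(\tau^2):=\sup_{q\ge0}\inf_{h\ge0}\Big\{\psi(h)-\frac{hq}2+\frac{\tau^2q^3}2\Big\}. \tag{A.4}$$

We apply R2 to $\nu_{b^0}$. By symmetry, the law of $F_p$ does not depend on $\alpha_0$. The concentration hypothesis therefore follows from gaussian concentration and the local Lipschitz dependence on $(\tau,\sqrt h)$.

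For a single sphere, Laplace's method gives

$$\psi(h)=\max_{|u|<1}\Big\{u\sqrt{h(1+h)}+\tfrac12\log(1-u^2)\Big\}-\frac h2=\frac{\ell(h)}2 .$$

In case *inv*, equation A.4 therefore becomes

$$\Phi(\tau^2)=\tfrac12\sup_{0\le q<1}\{\tau^2q^3+q+\log(1-q)\}. \tag{A.5}$$

For a fixed number of blocks the contributions add. Letting $J$ grow sufficiently slowly, we obtain in case *all*

$$\psi(h)=\frac32\int_0^1u^2\,\ell\Big\{\frac h{3m_t(u^2+t^2)}\Big\}du .$$

This function is convex, increasing, and $C^1$ on $[0,\infty)$, also when $t=0$. By convex conjugation, $\Phi(\tau^2)=0$ for $\tau>0$ exactly when

$$\psi(h)\le\sup_{q\ge0}\frac{hq-\tau^2q^3}2=\frac{(h/3)^{3/2}}\tau\qquad\text{for all }h\ge0 .$$

Substituting $h=3m_ts$ shows that, in case *all*,

$$\Phi(\tau^2)>0\quad\Longleftrightarrow\quad\tau>\frac2\pi m_t^{3/2}K_{\rm all}(t). \tag{A.6}$$

Rescaling the blocks maps $\nu_{b^0}$ to $\nu_b$ and moves every point by $o(1)$. Equation A.4 hence holds for $\nu_b$ as well, uniformly in $b$.

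The next lemma transfers these facts to the observations $Y_i$. Fix $\beta\ge0$. Let $\phi_N$ be locally Lipschitz functions such that $\phi_N'(y)\to3\beta(y^2-1)$ uniformly on compact sets and

$$|\phi_N'(y)|\le C\min\{(1+|y|)^2,\ L_N(1+|y|)\},\qquad L_N=o(\sqrt{N/p}). \tag{A.7}$$

With $\Gamma_0\sim N(0,1)$, put

$$H(\alpha)=\sqrt{\frac p{6N}}\sum_{i=1}^N\{\phi_N(\alpha^TY_i)-E\phi_N(\Gamma_0)\}.$$

**Lemma 3.** *Fix $\delta>0$ and condition on $\alpha_0$. The following hold overwhelmingly under $P_b$, with constants uniform in $b$, $\alpha_0$, and $\nu$.*

1. *For any given finite nonzero measure $\nu$ on $S^{p-1}$,*
$$\Big|\log\int e^Hd\nu-E\log\int e^{\beta\mathcal H_\tau}d\nu\Big|\le\delta p .$$
2. *If $\beta=1$ and $s\in\mathbb R$ is fixed,*
$$\Big|\max_\alpha\{H(\alpha)/p+s(\alpha^T\alpha_0)^3\}-G(|\tau+s|)\Big|\le\delta .$$

*Both statements remain true with $\tilde Z_i$ in place of $Y_i$.*

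**Proof of Lemma 3.** *1. A chaining bound.* Suppose $|\chi'(y)|\le\min\{A(1+|y|)^3,B(1+|y|)\}$. For $u$ in the ball of radius 3 in $\mathbb R^{p+1}$, let $R(u)$ be the centered sum of the $\chi\{u^T(Y_i,1)\}$.

Subgaussian moment bounds show that, for $k\ge2$, the $k$th absolute moment of the increment of one summand is at most $C^kk!A^2B^{k-2}|u-u'|^k$. Apply Bernstein's inequality, with exponent $Cjp$, to all pairs of points from nets of mesh $2^{-j}$ and $2^{-j-1}$. Summing over $j$ gives, overwhelmingly and for all $u,u'$,

$$|R(u)-R(u')|\le C(A\sqrt{Np}+Bp)\,|u-u'|^{1/2}. \tag{A.8}$$

Since $R(0)=0$, this also bounds $\sup|R|$.

*2. The mean.* The variable $\alpha^TY_i$ has the law of $uV_1+\sqrt{1-u^2}\,\Gamma_0$ with $u=\sqrt\rho\,\alpha^T\alpha_0$. Differentiating the gaussian kernel shows that the mean of $\phi_N$ under this law has a uniformly bounded fourth derivative in $|u|\le1/2$.

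By Mehler's expansion, its first two derivatives vanish at zero, and its third derivative there is $\kappa E[\phi_N'(\Gamma_0)(\Gamma_0^2-1)]\to6\kappa\beta$. Equation A.2 gives, uniformly in $\alpha$,

$$EH(\alpha)=\beta p\tau(\alpha^T\alpha_0)^3+o(p).$$

*3. Truncation.* Fix a large $M$. For large $N$, the function $\chi=\phi_N-\beta g_M$ satisfies the hypothesis of step 1 with $A=C/M$ and $B=C(L_N+M)$. Overwhelmingly, $H-EH$ is therefore uniformly within $Cp/M+o(p)$ of $\sum_i\xi_i$, where

$$\xi_i(\alpha)=\beta\sqrt{p/(6N)}\,\{g_M(\alpha^TY_i)-Eg_M(\alpha^TY_i)\}.$$

These fields are independent and bounded by $C_M\sqrt{p/N}$. We have $E|Y_i-\Gamma_i|^2=O(\rho)$, and $g_M(y)\to y^3-3y$ in gaussian $L^2$. Hence the covariance of $\xi_i$ differs from $\beta^2(p/N)(\alpha^T\alpha')^3$ by at most $(p/N)\{\varepsilon_M+o(1)\}$, where $\varepsilon_M\to0$ as $M\to\infty$.

*4. Replacement.* We use Lindeberg's method, as applied to free energies by Chatterjee (2005). Replace the $\xi_i$ one at a time by independent copies of $\beta\sqrt{p/N}\,W$. If $\langle\cdot\rangle$ denotes an average independent of the field $\xi$, then for both kinds of field,

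$$E\log\langle e^\xi\rangle=\tfrac12E\{\langle\xi^2\rangle-\langle\xi\rangle^2\}+O_M\{(p/N)^{3/2}\}.$$

Indeed, the third derivative of $u\mapsto\log\langle e^{u\xi}\rangle$ is bounded by $C\langle|\xi|^3e^{u\xi}\rangle\langle e^{-u\xi}\rangle$.

The $N$ replacements thus change the expected log integral by at most $p\{\varepsilon_M+o(1)\}$. By the bounded differences inequality, the log integral formed with the $\xi_i$ deviates from its mean by $\delta p/2$ with probability at most $2\exp(-c_M\delta^2p)$. Taking $M$ large proves part 1.

*5. Maxima.* Take a net of fixed small mesh, which has at most $C^p$ points, and give its points the weights $\exp\{\beta'sp(\alpha^T\alpha_0)^3\}$. Apply part 1 to $\beta'\phi_N$, with $\beta'$ large and fixed.

After division by $\beta'p$, each log sum is within $(\log C)/\beta'$ of the corresponding maximum over the net. Equation A.8, step 2, and the Lipschitz bound for $W$ control the passage from the net to the sphere. Part 2 now follows from R1, using $\alpha\mapsto-\alpha$ when $\tau+s<0$.

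*6. Sphering.* Overwhelmingly, for every unit $\alpha$ we have $\alpha^T\tilde Z_i=u^T(Y_i,1)$ with $|u-(\alpha,0)|\le C\sqrt{p/N}$. By equation A.8, this changes the centered part of $H$ by $o(p)$.

The gradient of $u\mapsto E\phi_N\{u^T(Y_1,1)\}$ tends to zero uniformly on this neighborhood of the sphere. This follows from $\rho\to0$, equation A.7, and

$$E(\Gamma_0^2-1)=E\{\Gamma_0(\Gamma_0^2-1)\}=0.$$

The mean part of $H$ therefore changes by $\sqrt{Np}\cdot o(\sqrt{p/N})=o(p)$. ∎

### A.4 A Bound for Every Rule

The following proof turns an estimator into a test by means of an additional independent observation. Similar devices are used in reductions between detection and recovery (see, e.g., Li, 2026).

**Lemma 4.** *Let $\Phi'_+$ be the right derivative of $\Phi$, and let $c_0>0$ satisfy $c_0^6>2\Phi'_+(\tau^2)$. Then $|\hat\alpha^T\alpha_0|<c_0$ overwhelmingly under $P_b$, uniformly over $b$ and over all unit vector estimators $\hat\alpha$ based on $Y_1,\dots,Y_N$.*

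**Proof of Lemma 4.** Let $f_\rho$ be the density of $\sqrt\rho V_1+\sqrt{1-\rho}\,\Gamma_0$ relative to $N(0,1)$. The posterior law of $\alpha_0$ is proportional to $e^Hd\nu_b$, where $H$ is formed with $\phi_N=\sqrt{6N/p}\,\log f_\rho$.

We check the hypotheses of lemma 3. Put $z=\sqrt\rho\,y/(1-\rho)$ and

$$A(z)=\log E\exp\Big\{zV_1-\frac{\rho V_1^2}{2(1-\rho)}\Big\}.$$

Then

$$(\log f_\rho)'(y)=\frac{\sqrt\rho}{1-\rho}\,\{A'(z)-\sqrt\rho\,y\}.$$

For $|z|\le1$, Taylor expansion gives

$$(\log f_\rho)'(y)=\tfrac12\kappa\rho^{3/2}(y^2-1)+O\{\rho^2(1+|y|)^3\}.$$

For $|z|>1$, convexity and the bounds $-\rho\le A(z)\le Cz^2$ give $|A'(z)|\le C|z|$, so that $|(\log f_\rho)'(y)|\le C\rho|y|$. Lemma 3 thus applies with $\beta=\tau$ and $L_N=\rho^{-1/2}$.

Fix $\eta>0$ and introduce the further observation

$$T(\alpha)=\sqrt{\eta p}\,(\alpha^T\alpha_0)^3+W'(\alpha),$$

where $W'$ is an independent copy of $W$. Let $P^0$ be the law under which the $Y_i$ keep their joint distribution and $T=W'$. The likelihood ratio of $(Y,T)$ relative to $P^0$ is

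$$R=\frac{\int\exp\{H+\sqrt{\eta p}\,T-\eta p/2\}\,d\nu_b}{\int e^H\,d\nu_b}.$$

Apply lemma 3 to the denominator, and to the numerator conditionally on $(\alpha_0,W')$. The resulting conditional expectation is $\sqrt{\eta p}$-Lipschitz in the coefficients of $W'$, so gaussian concentration applies to it.

The field $\tau\mathcal H_\tau+\sqrt{\eta p}\,T$ has the law of $\tau'\mathcal H_{\tau'}$, where $\tau'^2=\tau^2+\eta$. By equation A.4, for every $\delta>0$, overwhelmingly,

$$\log R\le p\{\Phi(\tau^2+\eta)-\Phi(\tau^2)+\delta\}.$$

Let $\mathcal E=\{|T(\hat\alpha)|\ge c_0^3\sqrt{\eta p}\}$. Since $W'(\hat\alpha)$ is standard normal and independent of $(\hat\alpha,\alpha_0)$,

$$P_b(\mathcal E)\ge\tfrac12P_b(|\hat\alpha^T\alpha_0|\ge c_0),\qquad P^0(\mathcal E)\le2e^{-\eta c_0^6p/2}.$$

The bound on $R$ gives

$$P_b(\mathcal E)\le e^{-cp}+2\exp\big[p\{\Phi(\tau^2+\eta)-\Phi(\tau^2)+\delta-\eta c_0^6/2\}\big].$$

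The exponent is negative when first $\eta$ and then $\delta$ are chosen small. ∎

### A.5 The Main Results

**Proof of Theorem 1.** Use case *inv*. By lemma 2 and equation A.3, it suffices to prove overwhelming bounds under $P_b$, with $(\alpha^T\alpha_0)^2$ in place of $e(\alpha)$.

Take $\phi_N=g_L$ and form $H$ from the $\tilde Z_i$. Then $\max H/p=\sqrt{N/(6p)}\,\tilde\beta_3(p)$, and part 1 follows from lemma 3 with $s=0$.

If $\hat\alpha$ maximizes $H$, then for fixed $s$ and $\delta>0$, lemma 3 gives, overwhelmingly,

$$s(\hat\alpha^T\alpha_0)^3\le G(|\tau+s|)-G(\tau)+2\delta .$$

For $\tau\ne\tau_c$ we have $G'(\tau)=q(\tau)^{3/2}$. Above $\tau_c$, this follows from the stationarity equation $3\tau^2q(1-q)=1$. Taking small $s$ of both signs, and then small $\delta$, proves that $e(\mathrm{IC1})\to q(\tau)$.

The supremum in equation A.5 is attained only at $q(\tau)$ when $\tau\ne\tau_c$, so $2\Phi'_+(\tau^2)=q(\tau)^3$. Lemma 4 now gives the bound for every invariant rule.

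Finally, $\max_i|\tilde Z_i|\le C\sqrt p$ overwhelmingly, because $p/\log N\to\infty$. On this event, clipping at $L=C\sqrt p$ has no effect. This value of $L$ is admissible when $p=o(\sqrt N)$. ∎

**Proof of Theorem 2.** Use case *all*. If $K<K_{\rm all}(t)$, equations 3.2 and A.6 show that $\Phi$ vanishes at and immediately to the right of $\tau^2$. Lemma 4 then applies with every $c_0>0$. Lemma 2 and equation A.3 give the first assertion.

If $K>K_{\rm all}(t)$, then $\Phi(\tau^2)>0$. Form $H$ from the sphered scores with $\phi_N=\tau g_L$, and draw $\hat\alpha$ from the probability measure proportional to $e^Hd\nu_{b^0}$.

Under $P_b$, the vector $\alpha_0$ is within $o(1)$ of the support of $\nu_{b^0}$. Lemma 3 and equation A.4 therefore give, overwhelmingly,

$$\log\int e^Hd\nu_{b^0}\ge p\{\tau^2/2+\Phi(\tau^2)-\delta\}.$$

Lemma 3 and Jensen's inequality also give, overwhelmingly,

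$$\log\int_{\{\alpha^T\alpha_0\le c_0\}}e^Hd\nu_{b^0}\le p\{\tau^2/2+\tau^2c_0^3+\delta\}.$$

Choose $c_0,\delta>0$ with $\tau^2c_0^3+2\delta<\Phi(\tau^2)$. Then $\hat\alpha^T\alpha_0>c_0$ overwhelmingly. Lemma 2 and equation A.3 transfer this to the principal component scores. ∎

**Proof of Corollary 1.** We first verify the properties of $K_{\rm all}$ stated in section 3.2; those of $K_{\rm inv}$ are immediate. Put

$$I(s,t)=s^{-3/2}\int_0^1u^2\,\ell\{s/(u^2+t^2)\}\,du.$$

This function is continuous and strictly decreasing in $t$. Since $\ell(y)\le\min(y,y^2)$, it tends to zero as $s\to0$ or $s\to\infty$, locally uniformly in $t>0$, and $I\le t^{-3}/3$.

For $t>0$, its supremum over $s$ is therefore attained. That supremum is continuous and strictly decreasing in $t$, and it tends to zero as $t\to\infty$. Monotone convergence gives continuity at $t=0$, where integration by parts yields

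$$\sup_sI(s,0)=\int_0^\infty u^2\ell(u^{-2})\,du=\frac23\int_0^\infty\frac{du}{1+u^2}=\frac\pi3 .$$

This proves $K_{\rm all}(0)=1$.

If $\xi>0$, equation 3.1 holds with $t=t_\bullet\xi^{-1/3}$, and lemma 1 shows that $\rho_p$ is of order $(p/N)^{1/3}$. Both assertions then follow from theorems 1 and 2.

If $\xi=0$, monotonicity of $\rho_p$ in $p$ and lemma 1, applied at arbitrarily small multiples of $N\epsilon^3$, give $\rho_p=o_P(\epsilon)$. ∎

## Appendix B: Table of Thresholds

Table 1 gives the value of $K$ above which a given number of components suffices. The entries are rounded evaluations of the formulas in section 3.2.

Table 1: Skewness Thresholds.

| $t$ | $p/(\omega^2N\epsilon^3)$ | $K_{\rm inv}(t)$ | $K_{\rm all}(t)$ |
|---|---|---|---|
| 0 | $\infty$ | 1.90 | 1.00 |
| 0.1 | 212 | 2.41 | 1.90 |
| 0.2 | 26.5 | 3.07 | 2.66 |
| 0.5 | 1.70 | 6.35 | 6.09 |
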